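# A Counting Proof of the Distribution-Free Bound for Linear Discrimination

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Devroye–Wagner bound for the resubstitution error estimate of a linear discrimination procedure, with independent and identically distributed observations from each state, is derived from one double count and the classical count of linear dichotomies. Neither a symmetrization inequality nor a tail bound for sums is needed.**

## I. Introduction

A statistician must decide whether a random vector $X$ in $\mathbf R^d$, $d\ge1$, has state $\theta=1$ or $\theta=2$. In state $i$ the vector has an unknown distribution $\mu_i$. The data, which are independent of $X$, contain $n_i$ independent observations from $\mu_i$. By any measurable method, a vector $w$ and a number $w_0$ are computed from the data, and state 1 is announced exactly when $w^tX\ge w_0$. Errors in the two states thus occur on the half spaces

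$$A_1=\{x:w^tx<w_0\},\qquad A_2=\{x:w^tx\ge w_0\}.$$

Given the data, the probability of error in state $i$ is $L_i=\mu_i(A_i)$. Its resubstitution estimate $\hat L_i$ is the fraction of the $n_i$ observations that lie in $A_i$. Devroye and Wagner [1] showed that, for all $\mu_1,\mu_2$ and all $\epsilon>0$,

$$P[|\hat L_i-L_i|\ge\epsilon]\le4(1+2^dn_i^d)e^{-n_i\epsilon^2/8},\qquad i=1,2.\tag{1}$$

The work in their proof is done by the inequality of Vapnik and Chervonenkis [2]. Its usual proofs have three stages (see [3, ch. 12]). True probabilities are replaced by frequencies in a second sample, the two samples are mixed by random permutations or signs, and an exponential bound for sums is applied to each dichotomy. The shortest version we know carries out the first stage by applying Jensen's inequality to a moment generating function; Portier [4] gives a recent form of it. For finite set systems, Csikós and Mustafa [5] avoid the second sample by applying Chernoff's bound repeatedly.

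Here the three stages are replaced by one count. We never estimate the probability of a set $A$ from a second sample. We use only the fact that $m$ new observations all fall in $A$ with probability exactly $\mu(A)^m$.

Let $\mathcal C$ be a class of measurable sets. Say that $T\subseteq\{1,\dots,N\}$ is *picked out* from $x_1,\dots,x_N$ if $T=\{j:x_j\in C\}$ for some $C\in\mathcal C$. We assume that this is a measurable condition on $x_1,\dots,x_N$, as will be checked for half spaces. Let $s(\mathcal C,N)$ be the largest number of sets picked out from $N$ points, not necessarily distinct. It is nondecreasing in $N$, and is the same for the class of complements.

Let $X_1,\dots,X_n$ be independent with distribution $\mu$. Let $A\in\mathcal C$ depend in any measurable way on these and any other data, and let $K$ be the number of $j\le n$ with $X_j\in A$. We claim that, for every integer $m\ge1$,

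$$E\left[\frac{\mu(A)^m}{\binom{K+m}{m}}\right]\le\frac{s(\mathcal C,n+m)}{\binom{n+m}{m}}.\tag{2}$$

To prove this, put $N=n+m$ and draw $X_{n+1},\dots,X_N$ from $\mu$, independently of each other and of all the data. Let every set $T$ picked out from $X_1,\dots,X_N$ divide one unit of weight equally among its $m$-element subsets, if it has any. The total weight is at most $s(\mathcal C,N)$. By symmetry, all $m$-element subsets of $\{1,\dots,N\}$ receive the same expected weight. The expected weight of $J=\{n+1,\dots,N\}$ is therefore at most the right side of (2).

On the other hand, given the data, the new observations all fall in $A$ with probability $\mu(A)^m$. When they do, $A$ picks out a set of size $K+m$ containing $J$, and this set gives $J$ the weight $1/\binom{K+m}{m}$. The expected weight of $J$ is therefore at least the left side of (2), and the claim is proved.

Markov's inequality, applied to (2) at the level $m!/n^m$, gives

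$$P\big[(K+1)\cdots(K+m)\le(n\mu(A))^m\big]\le\frac{s(\mathcal C,n+m)}{\prod_{j=1}^m(1+j/n)}.\tag{3}$$

Suppose that $1/n\le\epsilon\le1$, and take $m=\lfloor n\epsilon\rfloor$. If $\mu(A)-K/n\ge\epsilon$, then $K+m\le n\mu(A)$, so the event in (3) occurs. Since $1+x\ge e^{x/2}$ on $[0,1]$ and $2m\ge m+1>n\epsilon$, the denominator in (3) is at least $e^{m(m+1)/(4n)}\ge e^{n\epsilon^2/8}$. Treating the complement of $A$ in the same way, we obtain

$$P[|K/n-\mu(A)|\ge\epsilon]\le2s(\mathcal C,2n)e^{-n\epsilon^2/8}.\tag{4}$$

This also holds for $\epsilon>1$, when the left side is zero, and for $0<\epsilon<1/n$, when the right side exceeds one.

It remains to show that, for the half spaces $\{x:w^tx\ge w_0\}$,

$$s(\mathcal C,N)\le2N^d.\tag{5}$$

We use Schläfli's induction (see Cover [6]). Lowering $w_0$ slightly makes all the numbers $w^tx_j-w_0$ nonzero without changing the set picked out. In particular, the condition that a given $T$ be picked out is open, hence measurable. The vectors $(w^tx_j-w_0)_{j\le N}$ form a subspace of $\mathbf R^N$ of dimension at most $d+1$. It thus suffices to show that any such subspace $V$ realizes at most $2N^d$ sign patterns in $\{+,-\}^N$.

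This is clear if $N=1$, if $d=0$, or if the last coordinate vanishes on $V$. Otherwise $V_0=\{v\in V:v_N=0\}$ has dimension at most $d$. By induction on $N$, the first $N-1$ coordinates show at most $2(N-1)^d$ patterns. If one of these occurs with both signs of $v_N$, a convex combination realizes it in $V_0$, so at most $2(N-1)^{d-1}$ of them do. The total is at most $2N(N-1)^{d-1}\le2N^d$, which proves (5).

Taking $\mu=\mu_i$, $n=n_i$ and $A=A_i$ in (4) now yields

$$P[|\hat L_i-L_i|\ge\epsilon]\le4\cdot2^dn_i^d\,e^{-n_i\epsilon^2/8},\qquad i=1,2,\tag{6}$$

and the proof of (1) is complete. No density or general position was assumed, and the two samples may depend on each other. We also did not use the count $N^d+1$ quoted in [1], which is too small for $d=1$, where half lines pick out $2N$ sets.

Several ideas behind (2) are borrowed. Adding observations and counting dichotomies of the enlarged sample is due to Vapnik and Chervonenkis [2]. Catoni [7] and Leboeuf, LeBlanc, and Marchand [8] vary the number of added observations. For $K=0$, a ratio of binomial coefficients already takes the place of the third stage in Haussler and Welzl [9]. Campi and Garatti [10], in work on convex programs, read an $m$th moment as a probability concerning $m$ further observations and evaluate it by symmetry. For a single fixed event, tail bounds are obtained by counting subsets of successes in [11] and [12]. What is offered here is the weighting that gives (2), and the resulting proof of (4), which we have not seen elsewhere.

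## II. Extensions

Nothing below is needed for (1). Throughout, $0<\epsilon\le1$.

The bound (6) also holds for the largest deviation over all half spaces. To see this, take rational $w^{(k)}$ within $k^{-2}$ of $w$ and rational $w_0^{(k)}\in[w_0-2/k,\,w_0-1/k]$. The indicators of the corresponding closed half spaces converge pointwise to that of $\{x:w^tx\ge w_0\}$. The supremum may therefore be taken over a fixed list of the rational half spaces. For $0<\delta<\epsilon$, let $A$ be the first on the list whose deviation exceeds $\delta$, or the first on the list if there is none. Apply (4) and (5) with $\delta$ in place of $\epsilon$, and let $\delta$ increase to $\epsilon$.

A larger $m$ in (3) improves the exponent. Suppose that $n\epsilon\ge1$, and take $m=\lfloor2n\epsilon\rfloor-1$. If $\mu(A)-K/n\ge\epsilon$, the event in (3) still occurs, because the arithmetic-geometric mean inequality gives

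$$(K+1)\cdots(K+m)\le\Big(K+\frac{m+1}{2}\Big)^m\le(n\mu(A))^m.$$

Pairing $j$ with $m+2-j$, we find

$$\prod_{j=1}^{m+1}\Big(1+\frac jn\Big)\ge\Big(1+\frac{m+2}{n}\Big)^{(m+1)/2}\ge(1+2\epsilon)^{n\epsilon-1/2}.$$

The last factor of the product is at most $1+2\epsilon$, so the denominator in (3) is at least $(1+2\epsilon)^{n\epsilon-3/2}$. Now $\ln(1+2\epsilon)\ge2\epsilon/(1+\epsilon)$ and $2\cdot3^{3/2}<11$. Adding the bounds for $A$ and its complement gives

$$P[|K/n-\mu(A)|\ge\epsilon]\le11\,s(\mathcal C,3n)\,e^{-2n\epsilon^2/(1+\epsilon)},\tag{7}$$

which is trivially true for $n\epsilon<1$ as well. For comparison, Devroye [13] obtains the exponent $2n\epsilon^2$ with $s(\mathcal C,n^2)$ in place of $s(\mathcal C,3n)$.

The further bounds of [1] also follow. For rules that are linear in a fixed measurable map $\Phi:\mathbf R^d\to\mathbf R^q$, apply (6) to the transformed observations, with $q$ in place of $d$.

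Suppose next that there are $M\ge2$ states, and that the rule announces the least $i$ maximizing $w_i^tx+w_{i0}$. The region assigned to state $i$ is an intersection of $M-1$ open or closed half spaces. By (5), such regions and their complements satisfy $s(\mathcal C,N)\le(2N^d)^{M-1}$, and they inherit the measurability condition from half spaces. Hence (7) gives the bound $11(2(3n_i)^d)^{M-1}e^{-n_i\epsilon^2}$. A probability is at most its own eighth root, so

$$P[|\hat L_i-L_i|\ge\epsilon]\le2(2n_i)^{d(M-1)}e^{-n_i\epsilon^2/8},\qquad1\le i\le M.\tag{8}$$

This implies [1, eq. (8)].

Finally, let the state be random, and let the data be $n$ independent copies of $(X,\theta)$. Write $L$ for the overall probability of error given the data, and $\hat L$ for the fraction of errors on the data. Take for $A$ the set of pairs $(x,\theta)$ on which the rule errs. The decision is determined by $M(M-1)/2$ linear comparisons, so (5) and (7) give

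$$P[|\hat L-L|\ge\epsilon]\le11(6n)^{dM(M-1)/2}e^{-n\epsilon^2}.\tag{9}$$

This implies [1, eq. (10)]. Indeed, with $0<\alpha<1/2$ and $r=n\epsilon(1-2\alpha)/M$, the second of the two positive terms in that bound is

$$4M(1+2^dr^d)^{M-1}e^{-r\epsilon^2(1-\alpha)^2/(8M^2)}.\tag{10}$$

If $r<3$, this exceeds one. If $r\ge3$, then $(6n)^{r/(6n)}\le r$, since $(\ln x)/x$ decreases for $x\ge3$. Raising the right side of (9) to the power $r/(6nM)\le1/12$ then bounds the probability by $2r^{d(M-1)/2}e^{-r\epsilon^2/(6M)}$, which is smaller than (10).
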